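# The multiplicative Schwarz method beyond block diagonal dominance: worst-case rates for block Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echeverría, Liesen and Tichý bounded the error of the two-subdomain multiplicative Schwarz method for block tridiagonal matrices that are block diagonally dominant. We study how far the constant $1$ in their dominance condition can be raised, say to $1/\cos\phi$. We consider block Toeplitz matrices with $N\times N$ blocks that are symmetric positive definite for every number of block rows, and two equal subdomains with at least $N-1$ block rows each. For this class we determine the worst-case distance from $1$ of each of the $N$ nontrivial eigenvalues of the iteration matrix, up to a factor $K^N$ with an absolute constant $K$. For fixed block size and overlap, and with $m$ block rows on each side of the overlap, the worst spectral gap has order $m^{-1}$ if $\phi=0$, but order $m^{1-2N}$ for every fixed $0<\phi<\pi/(N+1)$. For $\phi\ge\pi/(N+1)$, a rate that is uniform in the blocks exists if and only if the overlap has at least $N-1$ block rows. Without symmetry, an arbitrarily small violation of dominance can cause divergence, even when the symmetric part is uniformly positive definite.

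## 1. Introduction

The multiplicative Schwarz method solves a linear algebraic system $\mathcal Ax=b$ by correcting the iterate in turn on overlapping groups of unknowns. It converges for symmetric positive definite matrices and for nonsingular $M$-matrices; see, e.g., [1]. Quantitative statements require more information about $\mathcal A$.

Echeverría, Liesen and Tichý [7] obtained such statements for block tridiagonal matrices and two subdomains that share one block row. They extended a one-dimensional analysis [6] by means of the notion of block diagonal dominance from [5]. For the block Toeplitz matrices

$$
\mathcal A_n=\operatorname{tridiag}(C,A,B)\in\mathbb R^{Nn\times Nn},\qquad A,B,C\in\mathbb R^{N\times N}, \tag{1.1}
$$

their main assumption is the case $\phi=0$ of the condition

$$
\|A^{-1}B\|+\|A^{-1}C\|\le\frac1{\cos\phi}\quad\text{for some induced norm},\qquad 0\le\phi<\frac\pi2. \tag{1.2}
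$$

Their bound on the convergence factor does not involve the block size $N$ and does not need symmetry. We show that both features are lost for every $\phi>0$, and in the symmetric case we determine the size of the loss.

Let the subdomains have $M-1$ block rows each and share $s-1$ of them, and let $M\ge N$. Suppose that all matrices (1.1) are symmetric positive definite. The iteration matrix $T$ has rank at most $N$. Our main result, Theorem 5.4, states that the worst-case distance from $1$ of the $k$th smallest of its $N$ nontrivial eigenvalues is

$$
\Gamma_k\equiv\chi_k\,\frac sM\left(\frac{1+\phi s}{1+\phi M}\right)^{2k-2},\qquad
\chi_k\equiv\begin{cases}1,&k\le s,\\ \max\{0,\,1-(N+1)\phi/\pi\},&k>s,\end{cases} \tag{1.3}
$$

up to a factor $K^N$, where $K$ is an absolute constant. The case $k=N$ gives the spectral gap $1-\rho(T)$. For fixed $N\ge2$ and $s$, the gap of order $1/M$ known from the Poisson equation is therefore guaranteed precisely when the right hand side of (1.2) is $1+O(M^{-2})$. Any fixed excess over $1$ allows a gap of order $M^{1-2N}$, and from $\phi=\pi/(N+1)$ on no gap is guaranteed unless $s\ge N$.

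The closest earlier rates that we know concern individual differential operators. With subdomain size $H$ and overlap $\delta$, two-level Schwarz preconditioners have condition numbers of order $H/\delta$ for second order problems [4] and $(H/\delta)^3$ for fourth order problems, and Brenner [2] proved that both orders are attained. This suggests the exponent $2N-1$ for an operator of order $2N$. Here we show that this exponent occurs arbitrarily close to block diagonal dominance, and we prove matching bounds that are uniform over all blocks, with no ellipticity assumption. The recent papers [9, 16] find the asymptotic spectral distribution of Schwarz preconditioned Toeplitz-like matrices. Such a distribution is not affected by the at most $N$ outliers that are studied here. Divergence of the classical Schwarz method is known for time-harmonic elastic waves [3]. That problem is indefinite, whereas our divergent example has a uniformly positive definite symmetric part.

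In Section 2 we describe the method and see how far the dominance argument itself reaches. In Section 3 we relate the eigenvalues of the iteration matrix to a pair of Gramians, and in Section 4 we use this relation to derive convergence bounds. Section 5 contains the extremal matrices, the main theorem, and a consequence for GMRES. Section 6 treats the nonsymmetric case, and Section 7 discusses the scope of the results.

## 2. The multiplicative Schwarz method

Let $m,s\ge1$ be integers, and set

$$
M\equiv m+s,\qquad n\equiv m+M-1,\qquad \mathcal A\equiv\mathcal A_n .
$$

Let $R_1$ restrict to the block rows $1,\dots,M-1$ and $R_2$ to the block rows $m+1,\dots,n$. The decomposition in [7] is the case $s=2$. Both local matrices are equal to $\mathcal A_{M-1}$, and the error of the method satisfies $e^{(j)}=T^je^{(0)}$, where

$$
T\equiv Q_2Q_1,\qquad Q_i\equiv I-R_i^T\mathcal A_{M-1}^{-1}R_i\mathcal A .
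$$

The other ordering, $Q_1Q_2$, gives the same eigenvalues.

A local solve replaces the error in a subdomain by a solution of

$$
Cu_{j-1}+Au_j+Bu_{j+1}=0,\qquad j=1,\dots,M-1. \tag{2.1}
$$

Define $Z_1y\equiv u_m$ for the solution with $u_0=0$, $u_M=y$, and $Z_2y\equiv u_s$ for the solution with $u_0=y$, $u_M=0$. The vector $Te$ depends only on the block $e_M$ of $e$, and its $M$th block is $Z_2Z_1e_M$. As in [7, Lemma 3.1], it follows that $\operatorname{rank}(T)\le N$ and that $T$ has the same nonzero eigenvalues as

$$
S\equiv Z_2Z_1\in\mathbb R^{N\times N}.
$$

For short subdomains the method can be compared with a scalar recurrence, in the spirit of [5, 7].

**Lemma 2.1.** *Suppose that (1.2) holds with $(m+M)\phi<\pi$. Let $w_j\equiv\sin(j\phi)$, or $w_j\equiv j$ if $\phi=0$. Then $\mathcal A_{M-1}$ is nonsingular and $\rho(T)\le(w_m/w_M)^2$.*

*Proof.* By (1.2), $4\|A^{-1}B\|\|A^{-1}C\|\le1/\cos^2\phi$. Hence there is a $\tau>0$ for which $\tau\|A^{-1}C\|$ and $\tau^{-1}\|A^{-1}B\|$ are both at most $1/(2\cos\phi)$. For a solution of (2.1), the numbers $y_j\equiv\tau^j\|u_j\|$ satisfy $2\cos\phi\;y_j\le y_{j-1}+y_{j+1}$. The $w_j$ satisfy this relation with equality, so $y_{j+1}w_j-y_jw_{j+1}$ is nondecreasing in $j$.

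If $u_0=0$, this expression vanishes for $j=0$, and thus $y_j/w_j$ is nondecreasing for $1\le j\le M$. This proves the nonsingularity and gives $\|Z_1\|\le\tau^sw_m/w_M$. Reversing the order of the indices gives $\|Z_2\|\le\tau^{-s}w_m/w_M$. ∎

We denote by $\mathcal T(N,\phi)$ the set of all pairs $(A,B)$ such that, with $C=B^T$, every matrix (1.1) is symmetric positive definite and (1.2) holds. In the symmetric positive definite case, (1.2) is equivalent to

$$
\|A^{-1/2}BA^{-1/2}\|_2\le\frac1{2\cos\phi}. \tag{2.2}
$$

Indeed, the square of the left hand side is $\rho(A^{-1}BA^{-1}B^T)\le\|A^{-1}B\|\|A^{-1}B^T\|$. Conversely, (2.2) implies (1.2) for the norm $\|y\|_A\equiv(y^TAy)^{1/2}$. Positive definiteness of $\mathcal A_2$ already gives (2.2) with $\phi=\pi/3$, so $\mathcal T(N,\pi/3)$ involves no dominance assumption.

For pairs in $\mathcal T(N,\phi)$ the eigenvalues of $I-S$ lie in $(0,1]$; see Theorem 3.3. We denote them by $\nu_1\ge\dots\ge\nu_N$ and define the worst-case gaps

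$$
\gamma_k\equiv\inf\{\nu_k:(A,B)\in\mathcal T(N,\phi)\},\qquad k=1,\dots,N.
$$

The $Q_i$ are $\mathcal A$-orthogonal projections whose ranges intersect trivially. The identity of Kayalar and Weinert [12] therefore gives $\|T^j\|_{\mathcal A}=(1-\nu_N)^{j-1/2}$ for all $j\ge1$. Thus $\gamma_N$ describes the worst-case error in the energy norm at every step.

**Example 2.2.** Lemma 2.1 is exact when the blocks are large. Let $N\ge n$ and $(n+1)\phi<\pi$. Take $A=2\cos\phi\,I$, and let $B$ have the entries $-1$ in the positions $(i,i+1)$, $i<n$, and zeros elsewhere. Every matrix (1.1) then decouples into scalar matrices $\operatorname{tridiag}(-1,2\cos\phi,-1)$ of order at most $n$, and these are positive definite. One of the scalar chains runs through all block rows of $\mathcal A$ and gives $T$ the eigenvalue $(w_m/w_M)^2$. Hence $\gamma_N=1-(w_m/w_M)^2$. This value tends to zero as $\phi\uparrow\pi/(n+1)$, so $\gamma_N=0$ for all $\phi\ge\pi/(n+1)$.

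We now turn to the case $M\ge N$ with no restriction on $\phi M$. We write $a\lesssim b$ if $a\le K^Nb$ for an absolute constant $K$. For symmetric matrices, inequalities refer to the positive semidefinite ordering.

## 3. Structure and eigenvalues of the iteration matrices

We first factor the quadratic form of $\mathcal A_n$.

**Lemma 3.1.** *If $(A,B)\in\mathcal T(N,\phi)$, then there are real matrices $X$ and $G$ with*

$$
X=X^T>0,\qquad \rho(G)\le1,\qquad A=X+G^TXG,\qquad B=-G^TX. \tag{3.1}
$$

*Conversely, (3.1) implies that every $\mathcal A_n$ is positive definite, and that*

$$
u^T\mathcal A_nu=\sum_{j=1}^{n+1}\|u_j-Gu_{j-1}\|_X^2,\qquad u_0\equiv u_{n+1}\equiv0. \tag{3.2}
$$

*Proof.* Let $\psi(z)\equiv A+zB^T+z^{-1}B$. Testing $\mathcal A_n$ with $u_j=z^{-j}y$ and letting $n\to\infty$ shows that $\psi(z)\ge0$ for $|z|=1$. Moreover, $\det\psi\not\equiv0$. Otherwise $\psi$ would annihilate a nonzero vector polynomial, whose coefficients would form a null vector of some $\mathcal A_n$.

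For positive definite $A$, these two properties imply that $X+BX^{-1}B^T=A$ has a largest Hermitian positive definite solution $X$, and that $X+zB^T$ is nonsingular for $|z|<1$; see [8, Theorems 2.1 and 3.4]. The largest solution is unique and hence real. Now $G\equiv-X^{-1}B^T$ satisfies (3.1).

The identity (3.2) follows by expanding the sum, which vanishes only for $u=0$. ∎

Given any $X$ and $G$ as in (3.1), we define the Gramians

$$
W_t\equiv\sum_{j=0}^{t-1}G^jX^{-1}(G^T)^j,\qquad\text{so that}\qquad W_{a+b}=W_a+G^aW_b(G^T)^a. \tag{3.3}
$$

They do not depend on $m$ or $s$. In control theory they are known as controllability Gramians, and exponents of the form $2k-1$ are familiar from the cost of fast controls for a fixed system [17]. We need a growth bound that is uniform in $X$ and $G$. It is an inequality of Turán type (cf. [15]), and we include a proof.

**Lemma 3.2.** *Let $\mathcal V\subseteq\mathbb C^N$ be a $k$-dimensional invariant subspace of $G^T$, and let $k\le t\le t'$ be integers. Then*

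$$
\xi^*W_{t'}\xi\le(32\,t'/t)^{2k-1}\,\xi^*W_t\xi\qquad\text{for all }\xi\in\mathcal V .
$$

*Proof.* In this proof $\|\xi\|^2\equiv\xi^*X^{-1}\xi$. Let $a\equiv\lfloor t/k\rfloor\ge t/(2k)$ and $J\equiv\lceil t'/a\rceil\le4kt'/t$. Let $F$ be the restriction of $(G^T)^a$ to $\mathcal V$. Its eigenvalues $\lambda_1,\dots,\lambda_k$ lie in the closed unit disk. Newton interpolation of $z^j$ and the Cayley–Hamilton theorem give

$$
F^j=\sum_{i=0}^{k-1}d_{ij}\prod_{l=1}^i(F-\lambda_lI).
$$

The divided difference $d_{ij}$ is a sum of $\binom ji$ monomials in the eigenvalues, so $|d_{ij}|\le J^i/i!$ for $j<J$. The coefficients of the $i$th product, as a polynomial in $F$, have absolute sum at most $2^i$. Since $\sum_{i<k}(2J)^i/i!\le e^k(8t'/t)^{k-1}$, every $\eta\in\mathcal V$ satisfies

$$
\sum_{j<J}\|F^j\eta\|^2\le4k\,e^{2k}\,8^{2k-2}\,(t'/t)^{2k-1}\sum_{i<k}\|F^i\eta\|^2 .
$$

We have $4ke^{2k}8^{2k-2}\le32^{2k-1}$, because $4e^2<32$, $k\le2^{k-1}$, and $128e^2<32^2$. Now sum over $\eta=(G^T)^l\xi$ for $0\le l<a$, and use $aJ\ge t'$ and $ak\le t$. ∎

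The eigenvalues of the iteration matrix can now be estimated from both sides in terms of two Gramians.

**Theorem 3.3.** *Suppose that (3.1) holds, and let $\mu_1\ge\dots\ge\mu_N>0$ be the eigenvalues of $W_M^{-1}W_s$. Then $I-S$ has real eigenvalues, and $\mu_k\le\nu_k\le1$ for all $k$. If $M\ge N$, then also $\nu_k\le64^{2N}\mu_k$.*

*Proof.* With $p_j\equiv X(u_j-Gu_{j-1})$, equation (2.1) reads $p_j=G^Tp_{j+1}$. Its solutions are therefore

$$
u_j=G^ju_0+W_j(G^T)^{M-j}p_M .
$$

Inserting the two sets of boundary values yields

$$
Z_1=W_m(G^T)^sW_M^{-1},\qquad Z_2=\bigl(I-W_s(G^T)^mW_M^{-1}G^m\bigr)G^s .
$$

Since $G^sW_m(G^T)^s=W_M-W_s$, we obtain $W_s^{-1/2}SW_s^{1/2}=(I-V)(I-U)$ with

$$
U\equiv W_s^{1/2}W_M^{-1}W_s^{1/2},\qquad V\equiv W_s^{1/2}(G^T)^mW_M^{-1}G^mW_s^{1/2}.
$$

By (3.3), both $W_s$ and $G^mW_s(G^T)^m$ are at most $W_M$. Hence $0<U\le I$ and $0\le V\le I$. The $\nu_k$ are thus the eigenvalues of the symmetric matrix

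$$
U+(I-U)^{1/2}V(I-U)^{1/2}, \tag{3.4}
$$

which lies between $U$ and $I$. The eigenvalues of $U$ are the $\mu_k$, and the first assertion follows.

If $M\ge N$, then (3.3) and Lemma 3.2 with $k=N$ give

$$
G^mW_M(G^T)^m\le W_{2M}\le64^{2N-1}W_M .
$$

Equivalently, $(G^T)^mW_M^{-1}G^m\le64^{2N-1}W_M^{-1}$, and so $V\le64^{2N-1}U$. Since $U$ commutes with $(I-U)^{1/2}$, the matrix (3.4) is at most $(1+64^{2N-1})U$. ∎

The matrix $G^T$ has complex invariant subspaces of every dimension. Combining Theorem 3.3, Lemma 3.2, and the Courant–Fischer theorem, we see that

$$
k\le t\le M\ \text{ and }\ W_t\le\kappa W_s\qquad\Longrightarrow\qquad \nu_k\ge\frac1\kappa\Bigl(\frac t{32M}\Bigr)^{2k-1}. \tag{3.5}
$$

## 4. Convergence bounds for the symmetric case

To apply (3.5) we must bound $W_t$ for a suitable $t$, and this is where dominance enters. The first part of the next lemma uses the Schwarz method on an auxiliary problem whose subdomains are short enough for Lemma 2.1.

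**Lemma 4.1.** *Let $(A,B)\in\mathcal T(N,\phi)$.*

*(a) If $t>s$, $t\ge N$, and $t\phi\le1$, then $W_t\lesssim(t/s)W_s$.*

*(b) If $\chi\equiv1-(N+1)\phi/\pi>0$, then $W_N\lesssim\chi^{-1}W_1$.*

*Proof.* (a) Consider the method with $(m,M)$ replaced by $(t-s,t)$. By Lemma 2.1 its spectral gap is at least

$$
1-\frac{w_{t-s}}{w_t}\ge\frac{s\cos1}{t}\ge\frac s{2t}.
$$

By the upper bound in Theorem 3.3, the smallest eigenvalue of $W_t^{-1}W_s$ is then at least $64^{-2N}s/(2t)$.

(b) Let $\theta\equiv\pi/(N+1)$. For real numbers $y_1,\dots,y_N$ we have $\sum_jy_jy_{j+1}\le\cos\theta\sum_jy_j^2$. Together with (2.2) and $A\ge X$, this gives

$$
u^T\mathcal A_Nu\ge\sigma\sum_{j=1}^N\|u_j\|_X^2,\qquad
\sigma\equiv1-\frac{\cos\theta}{\cos\phi}\ge2\sin\frac{\theta+\phi}2\sin\frac{\theta-\phi}2\ge\frac{2\chi}{(N+1)^2}. \tag{4.1}
$$

Fix $y\in\mathbb R^N$ and define

$$
d(z)\equiv\det(I-zG),\qquad u(z)\equiv\operatorname{adj}(I-zG)\,y=\sum_{j=1}^Nu_jz^{j-1}.
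$$

Then $(I-zG)u(z)=d(z)y$. Since $\rho(G)\le1$, the coefficients of $d$ have absolute sum at most $2^N$. Hence (3.2) gives $u^T\mathcal A_Nu\le4^N\|y\|_X^2$, and (4.1) gives $\|u_j\|_X\le2^N\sigma^{-1/2}\|y\|_X$.

The vector $G^jy$ is the coefficient of $z^j$ in $u(z)/d(z)$. The Taylor coefficients of $1/d$ are majorized by those of $(1-z)^{-N}$, so the first $N$ of them have absolute sum at most $\binom{2N-1}N\le4^N$. Consequently,

$$
\|G^jy\|_X^2\le64^N\sigma^{-1}\|y\|_X^2,\qquad 0\le j<N.
$$

This is equivalent to $G^jX^{-1}(G^T)^j\le64^N\sigma^{-1}X^{-1}$, and summing over $j$ completes the proof. ∎

**Theorem 4.2.** *If $(A,B)\in\mathcal T(N,\phi)$ and $M\ge N$, then $\nu_k\gtrsim\Gamma_k$ for $k=1,\dots,N$, with $\Gamma_k$ as in (1.3).*

*Proof.* Write $\omega\equiv(1+\phi s)/(1+\phi M)\le1$, so that $\Gamma_k=\chi_k(s/M)\omega^{2k-2}$.

Suppose first that $N\phi\le1$. Let $t\equiv\min\{M,\max\{s,\lfloor1/\phi\rfloor\}\}$, with $t\equiv M$ for $\phi=0$. Then $t\ge N$ and $t\ge s$. We have $W_t\lesssim(t/s)W_s$, trivially if $t=s$ and by Lemma 4.1(a) otherwise. Thus (3.5) gives

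$$
\nu_k\gtrsim\frac sM\Bigl(\frac tM\Bigr)^{2k-2}.
$$

It remains to note that $\omega\le3t/M$. This is clear for $t=M$, and for $t<M$ it follows from $\omega\le(1/\phi+s)/M$.

Now let $N\phi>1$, so that $\omega\le(N+s)/M$. If $k\le s$, we use (3.5) with $t=s$ and $\kappa=1$, and the assertion follows from $(1+N/s)^{2k-2}\le e^{2N}$. If $k>s$, we may assume that $\chi_k>0$. Lemma 4.1(b), the inequality $W_1\le W_s$, and (3.5) with $t=N$ give $\nu_k\gtrsim\chi_k(N/M)^{2k-1}$. This suffices, because $s<N$ and $\omega\le2N/M$. ∎

## 5. Application to an extremal model problem

We now construct matrices that attain these bounds. Identify $\mathbb R^N$ with the space $\mathcal P$ of real polynomials of degree less than $N$ by writing

$$
p(x)=\sum_{i=0}^{N-1}p_i\binom xi,\qquad p_i=(\Delta^ip)(0),
$$

where $\Delta$ is the forward difference. For a real parameter $q>N+1$, let $w_i\equiv\sin(i\pi/q)$ for $0\le i\le q$ and $w_i\equiv0$ for $i>q$. Define $G$ and $X$ by

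$$
(Gp)(x)\equiv p(x+1),\qquad \|p\|_X^2\equiv\sum_{x=0}^\infty w_{x+1}w_{x+2}\,p(x)^2, \tag{5.1}
$$

and define $A$ and $B$ by (3.1). The weights at $x=0,\dots,N-1$ are positive, so $X>0$. All eigenvalues of $G$ equal $1$. In particular, $A$ and $B$ are nonsingular, as is assumed in [7].

The energy (3.2) is now a weighted sum of the terms $(u_j(x)-u_{j-1}(x+1))^2$. It describes diffusion along the diagonals of a strip, discretized by polynomials across the strip. The sine weights are those of the extremal case in the inequality of Haagerup and de la Harpe [11] for the numerical radius of a nilpotent matrix, where the angle $\pi/(N+1)$ also appears.

**Lemma 5.1.** *The pair defined by (5.1) belongs to $\mathcal T(N,\pi/q)$.*

*Proof.* Whenever $w_{x+1}>0$, we have $w_x+w_{x+2}\ge2\cos(\pi/q)\,w_{x+1}$. Since $w_0=0$,

$$
\|p\|_A^2=\|p\|_X^2+\|Gp\|_X^2=\sum_{x\ge0}w_{x+1}(w_x+w_{x+2})p(x)^2\ge2\cos\frac\pi q\sum_{x\ge0}w_{x+1}^2p(x)^2 .
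$$

The Cauchy–Schwarz inequality now gives

$$
|\tilde p^TBp|=\Bigl|\sum_{x\ge0}w_{x+1}p(x)\,w_{x+2}\tilde p(x+1)\Bigr|\le\frac{\|p\|_A\|\tilde p\|_A}{2\cos(\pi/q)},
$$

which is (2.2). Positive definiteness follows from Lemma 3.1. ∎

To estimate the Gramians we use the norms $[p]_r\equiv\sum_i|p_i|r^i/i!$, where $r>0$.

**Lemma 5.2.** *For $p\in\mathcal P$ and integers $j\ge0$ we have $[p(\cdot+j)]_r\le[p]_{r+j}$. If $r\ge N$ is an integer and $\mathcal I$ is $\{0,\dots,r-1\}$ or $\{r,\dots,2r-1\}$, then*

$$
r\,[p]_r^2\lesssim\sum_{x\in\mathcal I}p(x)^2 .
$$

*Proof.* The first assertion follows from $(\Delta^ip)(j)=\sum_l\binom jlp_{i+l}$, the bound $\binom jl\le j^l/l!$, and the binomial theorem.

For the second, let $a\equiv\lfloor r/N\rfloor\ge r/(2N)$ and $\eta^2\equiv(2N/r)\sum_{x\in\mathcal I}p(x)^2$. The set $\mathcal I$ contains $a$ disjoint arithmetic progressions with $N$ terms and step $a$. On one of them $|p|\le\eta$. Lagrange interpolation on this progression gives, for complex $z$ with $|z|\le2r$,

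$$
|p(z)|\le\eta\sum_{i=0}^{N-1}\frac{(4r/a)^{N-1}}{i!\,(N-1-i)!}\le\eta\,\frac{(16N)^{N-1}}{(N-1)!}\le(16e)^N\eta .
$$

We have $p_i=p^{(i)}(\zeta)$ for some $\zeta\in[0,i]$. Cauchy's estimate on the circle of radius $r$ about $\zeta$ yields $|p_i|r^i/i!\le(16e)^N\eta$, and we sum over $i$. ∎

**Lemma 5.3.** *Let $M\ge N$, and consider the pair defined by (5.1).*

*(a) If $q=4r$ for an integer $r$ with $N\le r\le M$, then for all $k$,*

$$
\nu_k\lesssim\frac sM\Bigl(\frac{r+s}M\Bigr)^{2k-2}.
$$

*(b) If $N+1<q\le N+2$ and $k>s$, then*

$$
\nu_k\lesssim\Bigl(1-\frac{N+1}q\Bigr)\frac sM\Bigl(\frac NM\Bigr)^{2k-2}.
$$

*Proof.* Associate with $\xi=(\xi_0,\dots,\xi_{N-1})^T$ the polynomial $g\in\mathcal P$ with $g_i\equiv\xi_{N-1-i}$. Since $(Gp)_i=p_i+p_{i+1}$, the vector $G^T\xi$ corresponds to $g(\cdot+1)$. The norm dual to $\|\cdot\|_X$ is given by $X^{-1}$, and hence

$$
\xi^TW_t\xi=\sum_{j<t}\|g(\cdot+j)\|_*^2,\qquad
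\|g\|_*\equiv\max_{p\ne0}\frac{|\sum_ig_{N-1-i}\,p_i|}{\|p\|_X}.
$$

Testing with $\hat p(x)\equiv\binom x{N-1}$ gives $\|g\|_*\ge|g(0)|/\|\hat p\|_X$. By Lemma 5.2,

$$
\xi^TW_M\xi\gtrsim M[g]_M^2/\|\hat p\|_X^2 . \tag{5.2}
$$

Let $\mathcal P_k$ be the subspace of codimension $k-1$ given by $g_0=\dots=g_{k-2}=0$. By Theorem 3.3 and the Courant–Fischer theorem, it suffices to bound $\xi^TW_s\xi/\xi^TW_M\xi$ for $g\in\mathcal P_k$. For such $g$ and $0<a\le2M$,

$$
[g]_a\le\Bigl(\frac a{2M}\Bigr)^{k-1}[g]_{2M}\le2^N\Bigl(\frac aM\Bigr)^{k-1}[g]_M . \tag{5.3}
$$

(a) The weights in (5.1) are at least $1/2$ for $r\le x\le2r-1$, so Lemma 5.2 gives $\|p\|_X^2\gtrsim r[p]_r^2$. Since $i!\,(N-1-i)!\le(N-1)!$, we also have

$$
\Bigl|\sum_ig_{N-1-i}\,p_i\Bigr|\le\frac{(N-1)!}{r^{N-1}}\,[g]_r[p]_r .
$$

With $\beta\equiv(N-1)!\,r^{1/2-N}$ it follows that $\|g\|_*\lesssim\beta[g]_r$ for every $g\in\mathcal P$. Therefore $\xi^TW_s\xi\lesssim\beta^2s[g]_{r+s}^2$. On the other hand,

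$$
\|\hat p\|_X^2\le4r\Bigl(\frac{(4r)^{N-1}}{(N-1)!}\Bigr)^2=4^{2N-1}\beta^{-2}.
$$

The assertion follows from (5.2) and (5.3) with $a=r+s$.

(b) Now the weights vanish for $x\ge N$. Since $\hat p$ vanishes at $0,\dots,N-2$,

$$
\|\hat p\|_X^2=w_Nw_{N+1}\le\pi\Bigl(1-\frac{N+1}q\Bigr).
$$

For $x\le N-2$ the weights are at least $\sin^2(\pi/q)\ge4/q^2$. Hence

$$
|p_i|\le2^i\max_{x=0,\dots,i}|p(x)|\lesssim\|p\|_X\qquad\text{for } i\le N-2 .
$$

If $g(0)=0$, then $p_{N-1}$ does not occur in the numerator defining $\|g\|_*$, and so $\|g\|_*\lesssim\sum_i|g_i|\le[g]_N$. A polynomial in $\mathcal P_k$ vanishes at $0,\dots,k-2$, and thus at $0,\dots,s-1$. The last estimate therefore applies to each $g(\cdot+j)$ with $j<s$, which gives $\xi^TW_s\xi\lesssim s[g]_{N+s}^2$. The assertion follows from (5.2) and (5.3) with $a=N+s<2N$. ∎

In part (b), the limit $q\downarrow N+1$ produces null vectors that extend over $N$ block rows. When $s<N$, some of them fit into neither subdomain. The importance of such splittings of the kernel for nearly singular systems is known from [13].

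We can now state the main result.

**Theorem 5.4.** *There is an absolute constant $K$ such that, for all $N,m,s\ge1$ with $M=m+s\ge N$ and all $0\le\phi<\pi/2$, the worst-case gaps over $\mathcal T(N,\phi)$ satisfy*

$$
K^{-N}\,\Gamma_k\le\gamma_k\le K^N\,\Gamma_k,\qquad k=1,\dots,N,
$$

*where $\Gamma_k$ is given by (1.3). In particular, $\gamma_k=0$ if and only if $k>s$ and $\phi\ge\pi/(N+1)$.*

*Proof.* The lower bound is Theorem 4.2. For the upper bound, let $\omega$ be as in the proof of that theorem.

Suppose first that $k>s$ and $\phi\ge\pi/(N+2)$. If $\phi\ge\pi/(N+1)$, then every $q>N+1$ is admissible by Lemma 5.1. Letting $q\downarrow N+1$ in Lemma 5.3(b) gives $\gamma_k=0$. If $\phi<\pi/(N+1)$, we take $q=\pi/\phi$. Then $1-(N+1)/q=\chi_k$, and $N/\pi\le1/\phi\le N$ implies $\omega\ge N/(2\pi M)$. Lemma 5.3(b) gives $\gamma_k\lesssim\Gamma_k$.

In the remaining cases $k\le s$ or $\phi<\pi/(N+2)$, and thus $\chi_k\ge1/(N+2)$. If $\phi M\le1$, then $\omega\ge1/2$, and the pair $(2I,-I)$ has $\nu_k=1-(m/M)^2\le2s/M\lesssim\Gamma_k$.

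If $\phi M>1$, let $r\equiv\max\{N,\lceil1/\phi\rceil\}\le M$. Then $q=4r$ is admissible. From $r\le N+1/\phi$ and $\omega\ge(1/\phi+s)/(2M)$ we get

$$
\frac{r+s}M\le2\omega\Bigl(1+\frac N{1/\phi+s}\Bigr).
$$

The $(2k-2)$th power of the last factor is at most $e^{2N}$ if $k\le s$, and at most $(1+\pi)^{2N}$ if $\phi<\pi/(N+2)$. Lemma 5.3(a) completes the proof. ∎

Dropping the dominance assumption altogether gives an exact threshold for the overlap.

**Corollary 5.5.** *Fix $N,m,s\ge1$, and consider all blocks for which every matrix (1.1) is symmetric positive definite. Then $\sup\rho(T)<1$ if and only if the overlap $s-1$ is at least $N-1$. In that case*

$$
\Bigl(\frac s{32M}\Bigr)^{2N-1}\le1-\sup\rho(T)\lesssim\Bigl(\frac sM\Bigr)^{2N-1}.
$$

*Proof.* The class in question is $\mathcal T(N,\pi/3)$. For $s\ge N$, use (3.5) with $t=s$, and Theorem 5.4. For $s<N$, Theorem 5.4 gives $\sup\rho(T)=1$ already for the block size $s+1\le M$. These examples extend to block size $N$ by a direct sum with $(2I,-I)$. ∎

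For the overlap of one block row used in [7], positive definiteness thus gives a uniform rate exactly when $N\le2$. For $N=3$ the uniform rate is lost when the right hand side of (1.2) reaches $\sqrt2$.

It is observed in [7, Section 6] that GMRES applied to the preconditioned matrix $I-T$ terminates in at most $N+1$ steps. In our model problem, whose blocks do not depend on $m$, the first $N$ steps may give almost no reduction of the error.

**Corollary 5.6.** *Fix $N$, $s$, and $\phi>0$. There is a pair in $\mathcal T(N,\phi)$ with the following properties as $m\to\infty$. Each $\nu_k$ has the exact order $m^{1-2k}$. Moreover, there are initial errors $e^{(0)}\ne0$ such that*

$$
\|f(I-T)e^{(0)}\|_{\mathcal A}\ge\bigl(1-O(1/m)\bigr)\|e^{(0)}\|_{\mathcal A}
$$

*for all polynomials $f$ of degree at most $N$ with $f(0)=1$.*

*Proof.* Take (5.1) with $q=4r$ and $r=\max\{N,\lceil1/\phi\rceil\}$. The orders of the $\nu_k$ follow from Lemma 5.3(a) and from Theorem 4.2 with the angle $\pi/q<\pi/(N+1)$.

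On the range of $Q_2$, which has dimension $Nm$, the matrix $T$ agrees with the $\mathcal A$-self-adjoint matrix $Q_2Q_1Q_2$. Since $\operatorname{rank}(T)\le N$, for large $m$ the matrix $I-T$ has $\mathcal A$-orthonormal eigenvectors $v_0,\dots,v_N$ for the distinct eigenvalues $\nu_0\equiv1,\nu_1,\dots,\nu_N$.

We use the standard interpolation argument for worst-case Krylov convergence [10, 14]. Let $\ell_k\equiv\prod_{i\ne k}\nu_i/(\nu_i-\nu_k)$. The factors with $i<k$ are $1+O(1/m)$, and those with $i>k$ are $O(1/m)$. Hence $L\equiv\sum_k|\ell_k|=1+O(1/m)$. For $e^{(0)}\equiv\sum_k|\ell_k|^{1/2}v_k$ we have $\|e^{(0)}\|_{\mathcal A}^2=L$ and

$$
1=\Bigl|\sum_k\ell_kf(\nu_k)\Bigr|^2\le L\sum_k|\ell_k||f(\nu_k)|^2=L\,\|f(I-T)e^{(0)}\|_{\mathcal A}^2 .
$$

The ratio of the two norms is therefore at least $1/L$. ∎

## 6. Divergence in the nonsymmetric case

For $\phi=0$, Lemma 2.1 gives convergence for all $m$ without any symmetry. If the matrices may be indefinite, then the scalar example $\operatorname{tridiag}(-1,2\cos\phi,-1)$ shows that the constant $1$ cannot be raised. The next result shows that positive definiteness of the symmetric part does not change this.

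**Theorem 6.1.** *For every $s\ge1$ and $\delta>0$ there are nonsingular $A,B,C\in\mathbb R^{4\times4}$ and a number $c>0$ such that*

$$
\|A^{-1}B\|_2+\|A^{-1}C\|_2\le1+\delta,\qquad\|BA^{-1}\|_2+\|CA^{-1}\|_2\le1+\delta,
$$

*and $\mathcal A_n+\mathcal A_n^T\ge cI$ for all $n$, but $\lim_{m\to\infty}\rho(T)>1$.*

*Proof.* We construct complex $2\times2$ blocks. Replacing each complex entry by its real $2\times2$ representation preserves 2-norms, spectral radii, and lower bounds for the Hermitian part. Let

$$
a\equiv1-3\mathrm i,\quad\eta_1\equiv\frac{-2+\mathrm i}{160},\quad\eta_2\equiv\frac{-2+41\mathrm i}{160},\quad
R\equiv\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad E\equiv\begin{bmatrix}\eta_1&0\\0&1+\eta_2\end{bmatrix},
$$

and for $h>0$ set

$$
A\equiv2a(I+h^2E),\qquad B\equiv a(-I+hR+h^2E),\qquad C\equiv a(-I-hR+h^2E).
$$

This is a midpoint discretization of a Timoshenko beam with complex coefficients. For small $h$ the blocks are nonsingular, and both dominance sums tend to $1$ as $h\to0$.

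For $u_j=(y_j,v_j)^T$ and $u_0=u_{n+1}=0$, expanding the squares shows that

$$
\begin{aligned}
u^*\mathcal A_nu=a\sum_{j=1}^{n+1}\Bigl(&|y_j-y_{j-1}-h(v_j+v_{j-1})|^2+|v_j-v_{j-1}|^2\\
&+\eta_1h^2|y_j+y_{j-1}|^2+\eta_2h^2|v_j+v_{j-1}|^2\Bigr).
\end{aligned}
$$

The four linear forms in each summand determine $u_{j-1}$ and $u_j$. The real parts of $a$, $a\eta_1$, and $a\eta_2$ are $1$, $1/160$, and $121/160$. Hence $\mathcal A_n+\mathcal A_n^*\ge cI$ with $c=c(h)>0$, and $\|\mathcal A_n^{-1}\|_2\le2/c$, for all $n$.

Direct multiplication shows that

$$
\Lambda\equiv\frac1{40}\begin{bmatrix}-1+3\mathrm i&-38+4\mathrm i\\2+4\mathrm i&21+17\mathrm i\end{bmatrix}\qquad\text{satisfies}\qquad\Lambda^2+R\Lambda=E .
$$

The eigenvalues of $\Lambda$ are $(1+\mathrm i)/4\pm\sqrt{\eta_1}$. They have positive real parts, since $|\eta_1|<1/16$. Thus $G\equiv(I-h\Lambda)(I+h\Lambda)^{-1}$ has $\rho(G)<1$, and

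$$
C+AG+BG^2=4ah^2(E-R\Lambda-\Lambda^2)(I+h\Lambda)^{-2}=0 .
$$

If $u$ solves (2.1) with $u_0=y$ and $u_M=0$, then $u_j-G^jy$ solves (2.1) with the boundary values $0$ and $-G^My$. The uniform bound on the inverses implies that $Z_2\to G^s$ as $m\to\infty$.

With $D\equiv\operatorname{diag}(1,-1)$ we have $DAD=A$ and $DBD=C$. So $Du_{M-j}$ solves (2.1) whenever $u_j$ does, and $Z_1=DZ_2D$. Therefore

$$
\lim_{m\to\infty}S=G^sDG^sD=I-2sh(\Lambda+D\Lambda D)+O(h^2)
=I-\frac{sh}{10}\begin{bmatrix}-1+3\mathrm i&0\\0&21+17\mathrm i\end{bmatrix}+O(h^2).
$$

By Gershgorin's theorem this matrix has an eigenvalue of modulus $1+sh/10+O(h^2)$. Every sufficiently small $h$ gives the required blocks. ∎

## 7. Concluding discussion

We have studied the effect of relaxing the dominance assumption of [7] for block Toeplitz matrices. In the symmetric positive definite case the method still converges, and for $M\ge N$ its worst-case behavior is described by (1.3). The block size then enters the exponent of the rate, the admissible excess in the dominance condition, and the required overlap. In the nonsymmetric case no fixed excess is admissible for all $m$. We close with two remarks on the scope of these results.

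**Different blocks in the two subdomains.** Our examples are special cases of the block structure in [7], so they also limit what can be proved for that larger class. The uniform bounds of Section 4, however, do not extend to it, even for $N=1$ and $\phi=0$. To see this, let $s=2$ and take a tridiagonal matrix with unit diagonal. Let its off-diagonal entries be $(-\epsilon,\epsilon-1)$ in the first $m$ rows, $(-\frac12,-\frac12)$ in the middle row, and $(\epsilon-1,-\epsilon)$ in the last $m$ rows. For $\epsilon=0$ the local matrices are nonsingular, and the vector of all ones is a null vector. Hence no gap is uniform as $\epsilon\downarrow0$, and bounds for this class must depend on the individual blocks, as those in [7] do.

**Large blocks.** Theorem 5.4 gives the exact order in $m$, $s$, and $\phi$ for each fixed $N$. We have not determined the optimal constants, and the factor $K^N$ can dominate when $N$ is comparable to $M$. For $N\ge n$, Example 2.2 gives the exact value of $\gamma_N$. In the intermediate range $M<N<n$ we have no sharp estimate for general $\phi$.
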